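# Minimax Rates of Density Estimation in Reversed Order Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract—We study density estimation from $n$ i.i.d. observations when the loss is the information divergence with the estimate as its first argument. Error is measured in probability, uniformly over a dominated class whose densities may vanish on unknown sets. We show that a class is uniformly consistently estimable if and only if it is so in Hellinger distance and geometric means of nearby members have mass tending to one. We then determine what entropy implies about the rate on log-convex classes. Suppose the Hellinger entropy is polynomial, so that the Le Cam–Birgé equation gives squared Hellinger error $O(n^{-\alpha})$, $0<\alpha<1$. Then the reversed order divergence can be made $O(n^{-\alpha^2})$. The squared exponent is optimal: for every $\alpha$ there is such a class on which no estimator does better than order $(n\log n)^{-\alpha^2}$. If the same entropy bound holds with bracketing, the rate improves to $O(n^{-\alpha}\log n)$.**

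*Index Terms*—**Reversed order information divergence, minimax rates, metric entropy, bracketing, log-convex classes, unknown support.**

## I. Introduction

Let $\nu$ be a $\sigma$-finite measure on a space $\mathcal X$ with a countably generated $\sigma$-field, and let $\mathcal F$ be a class of probability densities with respect to $\nu$. We observe $X_1,\dots,X_n$, i.i.d. with unknown density $f\in\mathcal F$. An estimator is a density $\hat f_n(y)=\hat f_n(y;X_1,\dots,X_n)$, jointly measurable in its arguments. Logarithms are natural, and

$$I(q,f)=\int q\log\frac qf\,d\nu,\qquad H^2(q,f)=\int(\sqrt q-\sqrt f)^2\,d\nu .$$

Our loss is the reversed order divergence $I(\hat f_n,f)$. It dominates $H^2(\hat f_n,f)$, and it is infinite as soon as the estimate puts mass where $f$ vanishes. We measure the minimax error by

$$R_n=\inf\Big\{r:\ \text{some estimator has }\sup_{f\in\mathcal F}P_f\big(I(\hat f_n,f)>r\big)\le\tfrac1{10}\Big\}, \tag{1.1}$$

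and write $R_n^H$ for the same quantity with $H^2$ in place of $I$.

Barron, Györfi, and van der Meulen [1] asked what must be known about a distribution in order to estimate it in total variation and in the two orders of information divergence. For the reversed order they proved consistency of the histogram in expectation, under boundedness and integrability conditions that force the support to be a union of known cells. Their treatment of this order gives neither rates nor conditions necessary for all estimators.

For the other criteria there is now a general theory. Le Cam [13] and Birgé [2] bounded the Hellinger error by metric entropy. Yang and Barron [17] obtained minimax rates from entropy for the usual order of divergence. We use the following form of the Hellinger result.

*Lemma 1 (Le Cam [13], Birgé [2], [3]):* Let $\epsilon\ge1/n$, and suppose that $\mathcal F$ is covered by at most $e^{n\epsilon}$ Hellinger balls of squared radius $\epsilon$. There is an estimator $p$, with values in a finite subset of $\mathcal F$, such that for all $f\in\mathcal F$ and $x>0$,

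$$P_f\big(H^2(p,f)>C(\epsilon+x/n)\big)\le e^{-x}.$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

No such statement holds for the reversed order. As Compton and Li [5] observe, the uniform densities on $[0,1]$ with one short interval removed cannot be estimated in this sense, although their entropy is tiny. The missing information turns out to concern geometric means. A *geometric mean* of a set $S$ of densities is a finite product

$$G=\prod_i f_i^{w_i},\qquad f_i\in S,\quad w_i>0,\quad \sum_i w_i=1 .$$

It is not normalized, and $\int G\,d\nu\le1$. We write $\mathcal G(S)$ for the set of these products. A class is *log-convex* [6] if it contains the normalization of each of its nonzero geometric means. Examples are the log-concave densities, the monotone densities, and the densities whose logarithms, up to additive constants, lie in a given convex set of functions.

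Let $N(\epsilon)$ be the least number of nonnegative functions $U$ such that each $G\in\mathcal G(\mathcal F)$ has $H^2(G,U)\le\epsilon$ for one of them. The upper bracketing number $N^+(\epsilon)$ is defined in the same way, with the added requirement $U\ge G$ a.e. Note that $\epsilon$ is a *squared* radius. For log-convex $\mathcal F$, each geometric mean is $zf$ with $0\le z\le1$ and $f\in\mathcal F$. The logarithms of these numbers then exceed the corresponding entropies of $\mathcal F$, at squared radius $\epsilon/4$, by at most $C\log(2/\epsilon)$ for $\epsilon\le1$. Put

$$\epsilon_s=\inf\{\epsilon\ge1/s:\ \log N(\epsilon)\le s\epsilon\},\qquad \Delta(s)=\int_s^\infty\epsilon_v\,\frac{dv}{v}, \tag{1.2}$$

and define $\epsilon_s^+$ likewise from $N^+$. The function $\epsilon_s$ is nonincreasing and $s\epsilon_s$ is nondecreasing. Hence

$$1/s\le\epsilon_s\le\Delta(s),\qquad \Delta(s/K)\le K\Delta(s)\quad(K\ge1). \tag{1.3}$$

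If $\log N(\epsilon)=O(\epsilon^{-\beta})$ with $\beta>0$, then $\epsilon_s$ and $\Delta(s)$ are $O(s^{-\alpha})$, where $\alpha=1/(1+\beta)$.

In Section II we characterize the classes with $R_n\to0$ (Theorem 1).

In Section III we bound $R_n$ by a constant times $\Delta(1/\epsilon_n)$, whenever this quantity is small (Theorem 2). The entropy equation is thus solved twice, first at sample size $n$ and then at sample size $1/\epsilon_n$. For log-convex classes of polynomial entropy this gives $n^{-\alpha^2}$. Theorem 3 shows that no better exponent follows from metric entropy.

In Section IV we show that bracketing restores the exponent $\alpha$ (Theorem 4). In Hellinger estimation, bracketing is needed to analyze maximum likelihood [4], [16], but Lemma 1 dispenses with it. In the reversed order, no estimator can obtain the same exponent from metric entropy alone.

The closest earlier rate results concern maximum likelihood. On a log-convex class, the reversed order divergence of the maximum likelihood estimate is at most the normalized log-likelihood ratio. Kim, Guntuboyina, and Samworth [12] use this for log-concave densities. The standard entropy-integral bounds for that ratio reach $n^{-\alpha}$, with no logarithm, only when $\alpha>1/2$. Theorem 4 applies for every $\alpha$.

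Our bounds hold in probability, with exponential tails. We do not bound the expected loss, and we make no claim of computational efficiency. We also do not know whether the logarithmic factors in Theorems 3 and 4 can be removed.

## II. Uniform Consistency

All our estimators first find a set $S$ of plausible densities and then output its smallest geometric mean, normalized. For uniform densities this amounts to intersecting all plausible supports, as in Natarajan's rule for learning from positive examples [14].

The next lemma justifies this step. Its proof follows the argument of Csiszár and Matúš [6] for reverse projections. On finite alphabets the underlying identity also appears in the theory of umlaut information [10].

*Lemma 2:* Suppose that $Z=\inf\{\int G\,d\nu:G\in\mathcal G(S)\}>0$. Then there is a density $q_S$ with $I(q_S,f)\le\log(1/Z)$ for every $f\in S$.

*Proof:* Take $G_k\in\mathcal G(S)$ with $\int G_k\to Z$. Since $\sqrt{G_kG_l}\in\mathcal G(S)$,

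$$H^2(G_k,G_l)\le\int G_k+\int G_l-2Z\to0 .$$

So $G_k$ converges in $L_1$ to some $G$ of mass $Z$. Put $q_S=G/Z$.

For $f\in S$ and $0<s<1$ we have $\int G_k^{1-s}f^s\ge Z$, and this passes to the limit by Hölder's inequality. Thus

$$-\frac1s\log\int q_S^{1-s}f^s\,d\nu\le\log\frac1Z .$$

The left side is the Rényi divergence of order $1-s$. It increases to $I(q_S,f)$ as $s\downarrow0$ [8]. □

Define $\omega(\delta)$ as the supremum of $1-\int G\,d\nu$ over all $G\in\mathcal G(S)$ and all finite $S\subset\mathcal F$ whose members are pairwise within $\delta$ in squared Hellinger distance.

*Theorem 1:* For every class $\mathcal F$, every $n$, and every $r>R_n^H$,

$$\max\Big\{R_n^H,\ \tfrac14\,\omega\big(\tfrac1{100n}\big)\Big\}\le R_n\le\log\frac1{1-\omega(16r)} . \tag{2.1}$$

Consequently, $R_n\to0$ if and only if $R_n^H\to0$ and $\omega(\delta)\to0$ as $\delta\downarrow0$.

*Remark 1:* The bounds have the form of the modulus-of-continuity bounds in [7] and [9]. In the example with a missing interval, finitely many short intervals cover $[0,1]$, so $\omega(\delta)=1$ for all $\delta>0$.

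*Proof of Theorem 1:* Take an estimator with squared Hellinger error at most $r$ with probability at least $9/10$. Round it to a member $p$ of a countable dense set of densities, at squared distance at most $r$. Then $S=\{f\in\mathcal F:H^2(f,p)\le4r\}$ contains the true density with probability at least $9/10$. Its squared diameter is at most $16r$, so Lemma 2 gives the upper bound.

The inequality $R_n^H\le R_n$ follows from $H^2\le I$.

For the other lower bound, let $\hat f_n$ have reversed order error at most $r'$ with probability at least $9/10$ throughout $\mathcal F$. Let $f_1,\dots,f_k\in\mathcal F$ be pairwise within $1/(100n)$ in $H^2$. Their sample laws are then within $1/10$ in total variation. Hence, under $P_{f_1}$, each event $E_i=\{I(\hat f_n,f_i)\le r'\}$ has probability at least $4/5$.

Let $M(y)$ be the least median of $\hat f_n(y)$ under $P_{f_1}$, and put $\kappa(a,b)=a\log(a/b)-a+b\ge0$. The function $\kappa(\cdot,b)$ decreases up to $b$ and increases afterwards. Therefore $\kappa(\hat f_n(y),f_i(y))\ge\kappa(M(y),f_i(y))$ with probability at least $1/2$. This event meets $E_i$ with probability at least $3/10$, and Fubini's theorem gives

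$$\tfrac3{10}\int\kappa(M,f_i)\,d\nu\le E\big[1_{E_i}\,I(\hat f_n,f_i)\big]\le r' .$$

For $G=\prod f_i^{w_i}$ we have, pointwise,

$$\sum_i w_i\kappa(M,f_i)=\kappa(M,G)+\sum_iw_if_i-G .$$

Integration yields $1-\int G\le10r'/3\le4r'$. □

## III. Rates from Metric Entropy

*Theorem 2:* For every class $\mathcal F$ and every $\delta>0$,

$$\omega(\delta)\le C\Delta(1/\delta). \tag{3.1}$$

Moreover, let $x\ge1$, $a=\epsilon_n+x/n$, and $r=C\Delta(1/a)$. If $r\le1$, there is an estimator with

$$\sup_{f\in\mathcal F}P_f\big(I(\hat f_n,f)>r\big)\le e^{-x}.$$

In particular, if $\mathcal F$ is log-convex and its Hellinger entropy at squared radius $\epsilon$ is $O(\epsilon^{-\beta})$, $\beta>0$, then $R_n=O(n^{-\alpha^2})$, where $\alpha=1/(1+\beta)$.

*Theorem 3:* For every $\beta>0$ there is a log-convex class on a countable set such that $\log N(\epsilon)=O(\epsilon^{-\beta})$, and hence $R_n^H=O(n^{-\alpha})$, while

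$$R_n\ge c\,(n\log n)^{-\alpha^2} \tag{3.2}$$

for all large $n$. Here $\alpha=1/(1+\beta)$, and $c>0$ depends only on $\beta$.

*Remark 2:* Theorem 2 assumes no upper or lower bound on the densities and no knowledge of their supports. Some quantitative condition on the entropy is needed, however. Appendix B gives a log-convex class with $N(\epsilon)<\infty$ for all $\epsilon>0$ and $R_n\not\to0$.

The proof of Theorem 2 follows the loss of mass as deeper and deeper holes of the densities are taken into account. Fix $p\in\mathcal F$ and a finite set $S\subset\mathcal F$ with $H^2(f,p)\le\delta$ for all $f\in S$. Let $\rho$ be the measure with density $p$. On $\{p>0\}$ put

$$h_f=\log(p/f)\in(-\infty,\infty].$$

Let $\varphi(x)=x-x^2/2$ for $0\le x\le1$, and $\varphi(x)=1/2$ for $x>1$. For $t\ge200$ and a probability vector $\pi$ on $S$, define

$$\gamma_t(h)=\big(|\min(h,t)|-1\big)_+,\qquad \lambda_t^\pi=\sum_{f\in S}\pi(f)\gamma_t(h_f),$$

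$$V(t)=\max_\pi\int\varphi(\lambda_t^\pi)\,d\rho. \tag{3.3}$$

We probe $V$ with geometric means of a special form. For an integer $j\ge200$, $m=\lfloor j/100\rfloor$, and $f_1,\dots,f_m\in S$, with repetitions allowed, let

$$G=p^{1-m/j}\prod_{i=1}^mf_i^{1/j}=pe^{-A},\qquad A=\frac1j\sum_{i=1}^mh_{f_i}. \tag{3.4}$$

The $f_i$ will be drawn at random, as in Maurey's empirical method [15].

*Lemma 3:* The function $V$ is nondecreasing and locally Lipschitz, and it has the following properties.

a) $V(t)\le\min\{7t\delta,1/2\}$, and every $G\in\mathcal G(S)$ satisfies $1-\int G\,d\nu\le4\delta+4V(\infty)$.

b) For almost every $t$, we have $tV'(t)\le C\epsilon_s$ whenever $sV(t)\le t$.

c) If $\rho(A>3/4)\le a$ for all means of the form (3.4), then $tV'(t)\le Ca$ for almost every $t$.

*Proof:* Part a) is elementary and is proved in Appendix A. Monotonicity is clear.

*Step 1: The increment of $V$.* Let $t'=(1+\eta)t$ with $\eta>0$, and let $\pi$ attain $V(t')$. Write

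$$\lambda=\lambda_t^\pi,\quad \lambda'=\lambda_{t'}^\pi,\quad D_f=\{h_f>t\},\quad \psi(y)=\pi\{f:y\in D_f\}.$$

Since $(t-1)\psi\le\lambda$,

$$0\le\lambda'-\lambda\le\eta t\psi\le2\eta\lambda. \tag{3.5}$$

By concavity,

$$V(t')-V(t)\le\int\varphi'(\lambda)(\lambda'-\lambda)\,d\rho,$$

where $\varphi'(x)=(1-x)_+$. By (3.5) this is at most $\eta$, so $V$ is locally Lipschitz.

Define $d\rho'=\varphi'(\lambda')\,d\rho$. Then $\rho'\le\rho$, and $\rho'$ is carried by $\{\lambda<1\}$. On that set $0\le\varphi'(\lambda)-\varphi'(\lambda')\le2\eta$. Take $j=\lfloor t\rfloor$ in (3.4), so that $m\ge t/200$. We obtain

$$V(t')-V(t)\le200\,\eta\,u+4\eta^2,\qquad u=m\int\psi\,d\rho'. \tag{3.6}$$

Moving $\pi$ towards a point mass cannot increase the integral in (3.3). Hence every $f\in S$ satisfies

$$\int\gamma_{t'}(h_f)\,d\rho'\le\int\lambda'\varphi'(\lambda')\,d\rho\le V(t').$$

It follows that each individual hole is small:

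$$\rho'(D_f)\le b:=\frac{V(t')}{t-1}\qquad(f\in S). \tag{3.7}$$

*Step 2: A random geometric mean displays the holes.* Draw $f_1,\dots,f_m$ independently from $\pi$. Call a set of indices *quiet at $y$* if the sum of $|\min(h_{f_i}(y),t)|$ over it is at most $j/4$. No index in a quiet set has $y\in D_{f_i}$.

We have $|\min(h,t)|\le1+\gamma_t(h)$. So if $\lambda(y)<1$, Markov's inequality shows that any fixed set of indices fails to be quiet at $y$ with probability at most

$$\frac{m}{j/4-m}\le\frac1{24}.$$

Where the full index set is quiet, $|A|\le1/4$.

Let $Y_i$ be the set of $y\in D_{f_i}$ at which the indices other than $i$ form a quiet set. The $Y_i$ are disjoint, and $A>3/4$ on each of them. By independence,

$$E\sum_i\rho'(Y_i)\ge\tfrac{23}{24}\,u. \tag{3.8}$$

Under the hypothesis of c), this gives $u\le24a/23$. Substitute in (3.6) and let $\eta\downarrow0$ to obtain c).

*Step 3: A small net cannot anticipate many small holes.* Fix $\epsilon$ with $N(\epsilon)<\infty$. Approximate the random mean $G$ by a member $U$ of a minimal net, and put

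$$B=\{U<e^{-1/2}p\}.$$

The set $B$ has at most $N(\epsilon)$ possible values. On $\{A>3/4\}\setminus B$ and on $B\cap\{A\le1/4\}$ we have $|\sqrt U-\sqrt G|\ge0.09\sqrt p$. Each of these two sets therefore has $\rho$-measure at most $125\epsilon$.

Using (3.8) for the first set,

$$E\sum_i\rho'(D_{f_i}\cap B)\ge\tfrac{23}{24}\,u-125\epsilon. \tag{3.9}$$

Outside the second set, a point of $B$ is one at which the full index set is not quiet. Also $m\psi\le1$ on $\{\lambda<1\}$. Thus

$$E\Big[m\int_B\psi\,d\rho'\Big]\le\frac u{24}+125\epsilon. \tag{3.10}$$

If $b=0$, then $u=0$. Otherwise, use (3.7), independence, and $e^v\le1+2v$ on $[0,1]$. For each *fixed* set $B$ they give

$$E\exp\Big\{\frac1b\Big(\sum_i\rho'(D_{f_i}\cap B)-2m\int_B\psi\,d\rho'\Big)\Big\}\le1 .$$

Sum over the possible values of $B$ and apply Jensen's inequality. For the random set $B$ we get

$$E\sum_i\rho'(D_{f_i}\cap B)\le2E\Big[m\int_B\psi\,d\rho'\Big]+b\log N(\epsilon).$$

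Together with (3.9) and (3.10), this yields $u\le C(\epsilon+b\log N(\epsilon))$. Substitute in (3.6) and let $\eta\downarrow0$. At every point of differentiability,

$$tV'(t)\le C\Big(\epsilon+\frac{V(t)}t\log N(\epsilon)\Big).$$

If $sV(t)\le t$, letting $\epsilon\downarrow\epsilon_s$ proves b). □

*Proof of Theorem 2:* We may assume that $\Delta(1/\delta)<\infty$. Let $S$ be finite with squared diameter at most $\delta$, and take $p\in S$. Put $r_0=K\Delta(1/\delta)$, where $K>1400$ is an absolute constant to be chosen. By (1.3) and Lemma 3a), $V(200)<r_0$.

Suppose that $V(\infty)>2r_0$. Choose $t_1<t_2$ with $V(t_1)=r_0$ and $V(t_2)=2r_0$. Then $t_1\ge r_0/(7\delta)$. On $[t_1,t_2]$, Lemma 3b) applies with $s=t/(2r_0)$. Therefore

$$r_0\le C\int_{t_1}^\infty\epsilon_{t/(2r_0)}\frac{dt}t\le C\Delta\Big(\frac1{14\delta}\Big)\le14C\Delta(1/\delta).$$

This is false when $K>14C$. Hence $V(\infty)\le2r_0$, and Lemma 3a) proves (3.1).

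Lemma 1 supplies a Hellinger ball of squared radius $Ca$ that contains $f$ with probability at least $1-e^{-x}$. Apply Lemma 2 to the members of $\mathcal F$ in that ball. The stated bound follows from (3.1), (1.3), and $-\log(1-v)\le2v$ for $v\le1/2$. □

The construction for Theorem 3 hides a hole from the sample by moving its mass onto a thin set inside it. Geometric means keep the holes but lose almost all of the relocated mass, and so their entropy stays small.

*Proof of Theorem 3:* Constants in this proof may depend on $\beta$. Note that $\alpha\beta=1-\alpha$. Fix an integer $L\ge\max\{6,2\beta\}$. For each level $\ell\ge\ell_0$, put

$$\delta_\ell=2^{-\ell},\quad K_\ell=\lceil\delta_\ell^{-\alpha\beta}\rceil,\quad q_\ell=2^{L\ell},\quad k_\ell=\lfloor\delta_\ell^{-\beta}/\ell\rfloor .$$

Take $\ell_0$ so large that $K_\ell\ge4$, $k_\ell\ge1$, and $\sum_\ell K_\ell\delta_\ell\le1/2$.

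Level $\ell$ consists of $K_\ell$ disjoint blocks. Each block is a copy of the plane over the field with $q_\ell$ elements, and carries $\nu$-mass $\delta_\ell$, spread uniformly. One further point carries the remaining mass, so that $\nu$ is a probability measure.

For a block $\Lambda$ of level $\ell$ and a polynomial $P$ of degree less than $k_\ell$, let $f_{\Lambda,P}$ equal $q_\ell$ on the graph of $P$ in $\Lambda$, zero on the rest of $\Lambda$, and one outside $\Lambda$. Call these densities the generators. Let $\mathcal F$ be the class of their normalized geometric means. It is log-convex.

*Entropy.* A geometric mean $G$ of generators has mass at least $1/2$, so each member of $\mathcal G(\mathcal F)$ is $zG$ with $1\le z\le2$. Since $H^2$ is bounded by the $L_1$ distance, it suffices to describe $G$ within $O(\epsilon)$ in $L_1$, using $O(\epsilon^{-\beta})$ nats.

Say that a block is *touched* if one of its generators occurs in $G$. On an untouched block, $G=1$. On a touched block of level $\ell$,

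$$G=q_\ell^{\,w}1_E,$$

where $w$ is the total weight of the block's generators and $E$ is the intersection of their graphs.

The set $E$ is either a graph or has fewer than $k_\ell$ points. It can thus be specified with $O(k_\ell\log q_\ell)=O(\delta_\ell^{-\beta})$ nats. The mass of $G$ on the block is at most $\delta_\ell q_\ell^{w-1}$. At most one block in the whole space has $w>1/2$; call it *dominant*. The other touched blocks of level $\ell$ have total mass at most $q_\ell^{-1/2}\le\delta_\ell^3$.

Describe $G$ as follows.

1. On the levels with $\delta_\ell^\alpha<\epsilon$, replace $G$ by one. The error is $O(\epsilon)$.
2. On the other levels, record which blocks are touched. This takes $O(\sum K_\ell)=O(\epsilon^{-\beta})$ nats.
3. For every touched block with $\delta_\ell^3\ge\epsilon$, record $E$, and record $q_\ell^{w-1}$ to within $\epsilon$. This takes $O(\epsilon^{-2\beta/3}\log(2/\epsilon))$ nats, with total error at most $\epsilon$.
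4. If there is a dominant block with $\delta_\ell\ge\epsilon$, record its location and the same data. This takes $O(\epsilon^{-\beta})$ nats.
5. On all remaining touched blocks, replace $G$ by zero. The error is at most $\epsilon+\sum_{\delta_\ell^3<\epsilon}\delta_\ell^3=O(\epsilon)$.

Hence $\log N(\epsilon)=O(\epsilon^{-\beta})$.

*Lower bound.* Take the least level with $n\delta_\ell\le k_\ell/20$, and drop the subscript $\ell$. Since $k/\delta$ is of order $2^{\ell/\alpha}/\ell$, for large $n$ we have

$$K\delta\ge\delta^\alpha\ge c(n\log n)^{-\alpha^2}.$$

Choose a block $\Lambda$ of this level and a polynomial $P$, independently and uniformly. A sample from $f_{\Lambda,P}$ can be generated by sampling from $\nu$ and replacing each point $(s,v)\in\Lambda$ by $(s,P(s))$.

The values of $P$ at any $k$ distinct arguments are independent and uniform [11]. So the replacement does not alter the law of the sample, provided at most $k$ points fall in $\Lambda$ and their first coordinates are distinct. For each $\Lambda$, the sample law averaged over $P$ is therefore within

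$$\frac{n\delta}k+\frac{(n\delta)^2}{2q}\le\frac1{10} \tag{3.11}$$

of $\nu^n$ in total variation. Here we used $k^2\le q$.

Given an estimator, let $\mathcal J$ be the random set of blocks of this level in which its support lies within a single graph. If $\Lambda\notin\mathcal J$, the loss is infinite. If $|\mathcal J|\ge K/2$, the estimate vanishes on a set of true probability at least $(K/2-1)\delta/2\ge K\delta/8$, and the loss is at least that much. A loss below $K\delta/8$ thus requires

$$\Lambda\in\mathcal J\quad\text{and}\quad|\mathcal J|<K/2 .$$

This event does not involve $P$. Under $\nu^n$, its probability averaged over $\Lambda$ is less than $1/2$. By (3.11), its actual average probability is at most $3/5$. So, for some generator, the loss is at least $K\delta/8$ with probability at least $2/5$. This proves (3.2). □

## IV. Rates from Bracketing Entropy

Upper brackets rule out the mechanism just described. They let us certify that a set on which a geometric mean is small has small probability whenever it contains few observations.

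*Theorem 4:* Let $\mathcal F$ be any class, let $n\ge2$ and $x\ge1$, and put

$$a=\epsilon_n^++x/n,\qquad r=C\big(a\log n+\Delta(n)\big).$$

If $r\le1$, there is an estimator with

$$\sup_{f\in\mathcal F}P_f\big(I(\hat f_n,f)>r\big)\le e^{-x}.$$

*Corollary:* Suppose that $\log N^+(\epsilon)=O(\epsilon^{-\beta})$ with $\beta>0$. This holds, in particular, for a log-convex class whose Hellinger bracketing entropy at squared radius $\epsilon$ is $O(\epsilon^{-\beta})$. Then

$$R_n=O(n^{-\alpha}\log n),\qquad\alpha=1/(1+\beta).$$

There is also a sequence of estimators with $I(\hat f_n,f)=O(n^{-\alpha}\log n)$ a.s. for every $f\in\mathcal F$.

The corollary follows from $N\le N^+$. For the almost sure statement, take $x=2\log n$ and apply the Borel–Cantelli lemma.

*Remark 3:* Because $R_n\ge R_n^H$, the corollary gives the minimax rate up to a logarithmic factor whenever the Hellinger rate is of exact order $n^{-\alpha}$.

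*Proof of Theorem 4:* It suffices to treat a countable $L_1$-dense subclass. Indeed, if $f_k\to f$ in $L_1$, the sample laws converge in total variation, and $I(q,f)\le\liminf_k I(q,f_k)$ for every $q$. By Fatou's lemma, the probability bound passes to $f$. So let $\mathcal F$ be countable, and denote the true density by $f_*$.

Use the first half of the sample and Lemma 1 to obtain $p\in\mathcal F$ with $H^2(p,f_*)\le Ca$, except with probability $e^{-x}/3$. Condition on such an outcome. Let $\mu'$ be the empirical measure of the second half. Define $\rho$ and $h_f$ as in Section III, and set $(h_f-1)_+=0$ on $\{p=0\}$. Put

$$S=\Big\{f\in\mathcal F:\ H^2(f,p)\le C_1a,\ \ \int(h_f-1)_+\,d\mu'\le C_1a\Big\}. \tag{4.1}$$

The estimator is $q_S$ from Lemma 2, or $p$ if $q_S$ is undefined. It is measurable, since the minimizing sequence can be chosen among the countably many means with rational weights.

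We have

$$E_{f_*}\exp\{(h_{f_*}(X)-1)_+\}\le1+\rho(h_{f_*}>1)\le1+7H^2(p,f_*).$$

By Chernoff's bound, if the absolute constant $C_1$ is large enough, then $f_*\in S$ except with probability $e^{-x}/3$.

Take at most $\exp(2n\epsilon_n^+)$ upper brackets $U$ at squared radius $2\epsilon_n^+$. There are only countably many means of the form (3.4). After discarding a null set, we may therefore assume that each lies below its bracket everywhere.

Put $B_U=\{U<e^{-1/2}p\}$. These sets do not depend on the second half of the sample. The binomial lower-tail bound and a union bound show that, except with probability $e^{-x}/3$, all of them satisfy

$$\int_{B_U}f_*\,d\nu\le2\mu'(B_U)+Ca .$$

Since $\rho(B)\le2\int_Bf_*\,d\nu+2H^2(p,f_*)$ for every set $B$, it follows that

$$\rho(B_U)\le4\mu'(B_U)+Ca. \tag{4.2}$$

Consider a mean $G=pe^{-A}$ of the form (3.4), with $f_i\in S$, and let $U$ be its bracket. As $U\ge G$, we have $A>1/2$ on $B_U$. On the other hand,

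$$A\le\frac1{100}+\frac1j\sum_{i=1}^m(h_{f_i}-1)_+ .$$

The definition (4.1) thus gives $\mu'(B_U)\le C_1a$. As in Step 3 of Lemma 3,

$$\rho(\{A>3/4\}\setminus B_U)\le250\,\epsilon_n^+ .$$

With (4.2), we conclude that $\rho(A>3/4)\le Ca$.

Now apply Lemma 3 to any finite subset of $S$, with $\delta=C_1a$. Part a) gives $V(200)\le Ca$. Use part c) for $t\le n$. For $t>n$ use part b) with $s=t$, which is allowed since $V\le1/2$. Then

$$V(\infty)\le C\big(a\log n+\Delta(n)\big).$$

By part a), the same bound holds for $1-\int G\,d\nu$, for every $G\in\mathcal G(S)$. Lemma 2 completes the proof. □

### A. Implications for Densities with Unknown Support

Let $\mathcal F$ consist of the densities on $[0,1]^d$ that are nonincreasing in each coordinate and bounded by a fixed constant greater than one. Their supports are unknown lower sets. For $d=1$, the class contains uniform densities with an unknown endpoint, for which the histogram can have infinite loss [1, Remark 9].

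Square roots of geometric means are again bounded and monotone. For $d\ge3$, Gao and Wellner [18] proved that such functions have $L_2$ bracketing entropy $O(v^{-2(d-1)})$ at radius $v$. Hence $\log N^+(\epsilon)=O(\epsilon^{-(d-1)})$, and

$$c_1\,n^{-1/d}\le R_n\le c_2\,n^{-1/d}\log n\qquad(d\ge3) \tag{4.3}$$

for large $n$, with constants depending on $d$ and on the bound for the densities.

The upper bound is the corollary, here in the range $\alpha<1/2$. The lower bound holds already for $R_n^H$, by the usual antichain construction. Divide the cube into $k^d$ cells. The cells whose indices have a fixed central sum form an antichain of size of order $k^{d-1}$. Use one positive value below this antichain and a slightly smaller one above it. Group the cells of the antichain into pairs, assign the two values to each pair in random order, and normalize.

If $k^d$ is a large multiple of $n$, most pairs contain no observation. Their orders remain independent and uniform given the sample. Every estimator then has squared Hellinger error at least of order $1/k$, with probability close to one.

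## Appendix A

We prove part a) of Lemma 3. For $f\in S$, put $z=1-e^{-h_f/2}$. Then

$$\int z\,d\rho=\tfrac12H^2(p,f)\le\delta/2,\qquad\int z^2\,d\rho\le\delta .$$

The following inequalities hold pointwise:

$$1_{\{h_f>1\}}\le7z^2,\qquad(-h_f-1)_+\le z^2,\qquad\min(h_f,1)\le2z+2z^2. \tag{A.1}$$

The first follows from $(1-e^{-1/2})^2>1/7$. The second follows from $(e^{v/2}-1)^2\ge v^2/4\ge v-1$ for $v\ge0$. For the third, use $h_f=-2\log(1-z)\le2z+2z^2$ when $z\le1/2$; the case $z>1/2$ is immediate.

The first two inequalities give $\gamma_t(h_f)\le7tz^2$. Since $\varphi(x)\le\min(x,1/2)$, the bound on $V(t)$ follows.

Now let $G=\prod f_i^{w_i}\in\mathcal G(S)$. On $\{p>0\}$, write $G=pe^{-A_1-A_2}$, where

$$A_1=\sum_i w_i\min(h_{f_i},1),\qquad A_2=\sum_i w_i(h_{f_i}-1)_+ .$$

Then

$$1-e^{-A_1-A_2}\le\min(A_1+A_2,1)\le A_1+(-A_1-1)_++2\min(A_2,1).$$

By (A.1) and convexity, the first two terms on the right have $\rho$-integrals at most $3\delta$ and $\delta$. Also $\min(x,1)\le2\varphi(x)$ and $A_2\le\lim_t\lambda_t^w$. By monotone convergence, the last term has integral at most $4V(\infty)$. Hence

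$$1-\int G\,d\nu\le\int\big(1-e^{-A_1-A_2}\big)\,d\rho\le4\delta+4V(\infty).\qquad\square$$

## Appendix B

We give the example announced in Remark 2. Let $\nu$ be a probability measure with independent events $E_{J,i,j}$ of probability $2^{-j}/J$, for $J\ge2$, $1\le i\le4^J$, and $1\le j\le J$. Put

$$g_{J,i}=\sum_{j=1}^J2^j1_{E_{J,i,j}},$$

and let $f_{J,i}$ be the density proportional to $e^{-g_{J,i}}$. Let $\mathcal F$ consist of the normalized geometric means of these densities.

Since $\nu(g_{J,i}\ne0)\le1/J$, we have $f_{J,i}\to1$ in Hellinger distance as $J\to\infty$, uniformly in $i$. The average of $g_{J,i}$ over $i$ has mean one and variance tending to zero. So the equally weighted geometric mean of the $f_{J,i}$ over $i$ has mass tending to $1/e$. Thus $\omega(\delta)\ge1-1/e$ for all $\delta>0$, and $R_n\not\to0$ by Theorem 1.

Every member of $\mathcal G(\mathcal F)$ is a constant multiple of $\exp(-\sum w_{J,i}g_{J,i})$, where the weights sum to one. By Jensen's inequality the constant is at most $e$.

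Fix $J_0$, and consider the part of the exponent with $J>J_0$. Its terms with $w_{J,i}2^j>1$ all vanish outside a set of probability at most $2/J_0$. The sum of its other terms has variance at most $2/J_0$. The corresponding factor is therefore within $O(J_0^{-1/2})$ of a constant in $L_1$. The factor with $J\le J_0$ is bounded by one and ranges over a totally bounded set. Hence $N(\epsilon)<\infty$ for every $\epsilon>0$. □
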